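\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb}

\title{A Decidable Fixpoint Logic for Sure and Almost-Sure Winning in Turn-Based Stochastic Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\ccsdesc[100]{Theory of computation~Modal and temporal logics}
\keywords{stochastic games, probabilistic $\mu$-calculus, satisfiability, reactive synthesis}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nx}[1]{\bigcirc_{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Sp}{\mathsf{Spoil}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\poly}{\mathrm{poly}}

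\begin{document}
\maketitle

\begin{abstract}
A strategy in a stochastic game is sure-almost-sure winning if it satisfies one parity condition on all outcomes and another with probability~$1$. Existing algorithms check such a requirement in a given finite game. We make it the coalition modality of a logic that has negation, least and greatest fixpoints, and rational thresholds on one-step probabilities. Fixpoint variables may occur inside the sure and the almost-sure conditions.

We prove that satisfiability over countable turn-based stochastic games with perfect information is decidable. It is EXPTIME-complete when path conditions are deterministic parity automata, and in 3EXPTIME when they are LTL formulas. A satisfiable formula may have no finite model, but it has a computable one. The same upper bounds hold for the synthesis of infinite-memory controllers in finite games. The logic contains the turn-based alternating-time $\mu$-calculus, the probabilistic $\mu$-calculus with one-step thresholds, and qualitative PCTL$^*$.
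\end{abstract}

\section{Introduction}

In a turn-based stochastic game, several agents and a source of randomness take turns in extending a path. A requirement on this path can be imposed \emph{surely}, on every outcome, or \emph{almost surely}, with probability~$1$. Synthesis beyond the worst case~\cite{BFRR17} asks for guarantees of both kinds from a single strategy. For two parity conditions, infinite memory is needed already in Markov decision processes (MDPs)~\cite{BRR17}, and the problem is coNP-complete in games~\cite{CP19}. Doyen and Guha~\cite{DG26} recently gave a recursive algorithm and described the winning strategies. These follow an almost-sure strategy and abandon it after a long enough run of bad luck.

Specifications usually combine many such requirements. Some are negative, and some refer to one another. Consider the formula
\[
\nu\xi.\ \co{1}(\mathsf{G}\,\xi,\ \mathsf{F}\,\mathit{goal}_1)\wedge\co{2}(\mathsf{G}\,\xi,\ \mathsf{F}\,\mathit{goal}_2)\wedge\neg\co{3}(\mathsf{G}\,\neg\mathit{alarm},\ \mathsf{F}\,\mathit{leak})\wedge\neg\nx{\geq 0.01}\mathit{fault},
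\]
where $\co{C}(\psi_1,\psi_2)$ says that coalition $C$ has a strategy ensuring $\psi_1$ surely and $\psi_2$ almost surely. It defines the largest region with three properties. Each of two users can reach its goal almost surely without ever leaving the region. An attacker cannot cause a leak almost surely while certainly remaining undetected. No random step causes a fault with probability $1\%$ or more. One would like to know whether any system meets such a specification, and whether a given system can be controlled to meet it.

Without probabilities, the $\mu$-calculus and alternating tree automata answer these questions~\cite{EJ91,SF06}. That method does not carry over. Satisfiable probabilistic specifications may have no finite model~\cite{BFKK08}, and emptiness is undecidable for alternating tree automata with almost-sure acceptance~\cite{BFF21}. With arbitrary thresholds on reachability probabilities, satisfiability is undecidable even without agents and recursion~\cite{CK25}. We show that sure and almost-sure winning nevertheless have a decidable fixpoint logic.

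\subparagraph*{Contribution}
All games in this paper are turn-based and have perfect information.
\begin{itemize}
\item We prove that satisfiability over countable stochastic games is decidable for the logic with sure-almost-sure coalition modalities, negation, arbitrarily alternating fixpoints, and thresholds on one-step probabilities (Theorem~\ref{thm:main}). With deterministic parity automata as path conditions the problem is EXPTIME-complete, like the ordinary $\mu$-calculus. With LTL it is in 3EXPTIME. Every satisfiable formula has a computable model of bounded branching.

\item We obtain the same upper bounds for the synthesis of a pure or randomised controller with unrestricted memory in a finite game. For synthesis both bounds are tight (Theorem~\ref{thm:synth}).

\item The result is, to our knowledge, new already for Markov chains. There it decides PCTL with recursion, provided that thresholds other than $0$ and $1$ occur only on the next operator (Corollary~\ref{cor:mc}). It also decides finite two-player games whose goal is a Boolean combination of sure, existential, almost-sure and positive parity objectives (Theorem~\ref{thm:bool}).
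\end{itemize}
The proof has three steps. We first give certificates for winning and for \emph{not} winning a sure-almost-sure game on an infinite tree. We then merge the infinitely many certificates that a formula requires into a finite labelling of the tree. Finally we reduce the existence of such a labelling to a nested fixpoint, each step of which solves ordinary finite stochastic parity games. We do not treat satisfiability by finite models, and we leave open whether 3EXPTIME is optimal for satisfiability with LTL.

\subparagraph*{Related work}
Satisfiability is decidable for qualitative PCTL~\cite{HS86,BFKK08}. Br\'azdil, Forejt and Ku\v{c}era~\cite{BFK08} solve qualitative branching-time synthesis in MDPs. Zero automata~\cite{Boj16,BGK17} mix sure and probabilistic acceptance. Fournier and Gimbert~\cite{FG18} extend them to alternating automata in which the universal player makes boundedly many non-canonical choices in a play. They deduce that CTL$^*$ with qualitative probabilistic quantifiers is decidable over Markov chains, and they ask for larger decidable classes. Recursion in our logic gives the universal player infinitely many choices.

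Probabilistic $\mu$-calculi whose modalities look one step ahead are decidable~\cite{CKP11,LSWZ15,CK16}. Model checking has been studied for PCTL with recursion~\cite{CKP15} and for qualitative logics over MDPs~\cite{CAFL09}. Coalition modalities come from alternating-time logic~\cite{AHK02}. As in that logic, each modality quantifies over strategies afresh. In the games with branching-time objectives of~\cite{BBFK06}, a single environment strategy is fixed for the whole nested formula, and our synthesis theorem does not cover that semantics. Boolean combinations of qualitative objectives were solved for MDPs in~\cite{BGR20}. For games, decidability is left open in~\cite{GLM26}.

We reuse several ideas. Rare switching between strategies appears in~\cite{BRR17,BGK17,DG26}, and our stopping rule is a variant of the one in~\cite{DG26}. Closed sets of positive measure witness positive probability in~\cite{Boj16,FG18}. Edges with vanishing probabilities are used in~\cite{BFKK08}. Merging strategies along a well-order is standard in proofs of positional determinacy.

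\section{Preliminaries}

\subsection{Basic definitions}
Fix finite sets $\Ag$ of agents and $\AP$ of propositions. A \emph{game tree} $T$ is a countable rooted tree without leaves, in which every node has an \emph{owner} in $\Ag\cup\{\Diamond\}$ and a \emph{label} included in $\AP$. A node owned by $\Diamond$ is a \emph{chance node}. It carries a distribution that gives positive probability to each of its children. Game trees are the unfoldings of countable turn-based stochastic games. The cases $\Ag=\emptyset$ and $|\Ag|=1$ give Markov chains and MDPs. A \emph{branch} is an infinite path from the root. We identify any infinite path with the branch of which it is a tail.

Given a coalition $C\subseteq\Ag$, we call the coalition \emph{Max} and the other agents \emph{Min}. A \emph{strategy} of either side picks a child at each node of that side. The \emph{outcomes} of a strategy from a node $h$ are the infinite paths from $h$ that respect it. A \emph{profile} $(\alpha,\beta)$ consists of a strategy for each side, and defines a measure $\Prob_h^{\alpha,\beta}$ on the paths from $h$. A set of branches is \emph{negligible} if it is null from the root under every profile. Every node has positive probability under some profile, so a negligible set is null from every node.

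A sequence of priorities satisfies the \emph{parity condition} if the largest priority occurring infinitely often is even. Given Borel sets $X,Y$ of paths, Max \emph{wins $(X,Y)$ from $h$} if he has a strategy $\alpha$ whose outcomes from $h$ all lie in $X$ and such that $\Prob_h^{\alpha,\beta}(Y)=1$ for all $\beta$.

\subsection{The logic}
Formulas are given by the grammar
\[
\varphi ::= a \mid \xi \mid \neg\varphi \mid \varphi\wedge\varphi \mid \mu\xi.\varphi \mid \nx{\geq r}\varphi \mid \co{C}\A(\varphi_1,\dots,\varphi_k).
\]
Here $a\in\AP\cup\Ag\cup\{\Diamond\}$ tests the label or the owner, $\xi$ is a variable, $r\in[0,1]$ is rational, and $C\subseteq\Ag$. The automaton $\A$ is deterministic and its \emph{letters} are the subsets of $\{1,\dots,k\}$. It has an initial state $q_\varepsilon$, transitions $q\cdot t$, and two priority functions $\Omega_1,\Omega_2$ on its states, so it defines two languages.

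We impose two conditions that make fixpoints well defined. In $\mu\xi.\varphi$, the variable $\xi$ occurs under an even number of negations. If an argument $\varphi_i$ has a free variable, then both languages of $\A$ are closed under adding $i$ to the letters at any set of positions. Nothing is required for closed arguments.

A formula denotes a set of nodes. The Boolean connectives and the least fixpoint $\mu$ have their usual meaning, and $\vee$ and $\nu$ are abbreviations. The formula $\nx{\geq r}\varphi$ holds at a chance node if its children satisfying $\varphi$ have total probability at least $r$. It is false at other nodes. To evaluate $\co{C}\A(\varphi_1,\dots,\varphi_k)$ at $h$, give each node $g$ the letter $t(g)=\{i\mid g\models\varphi_i\}$. Assign states below $h$ by
\begin{equation}\label{eq:run}
q(h)=q_\varepsilon,\qquad q(g')=q(g)\cdot t(g)\quad\text{for each child $g'$ of $g$.}
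\end{equation}
Let $X$ and $Y$ be the sets of paths whose states satisfy the parity conditions $\Omega_1$ and $\Omega_2$. The formula holds at $h$ if Max wins $(X,Y)$ from $h$. We also write $\co{C}(\psi_1,\psi_2)$, where $\psi_1$ and $\psi_2$ describe the two languages. A tree is a \emph{model} of a closed formula if the formula holds at its root.

The size of a formula includes the transition tables, the thresholds in binary, $|\Ag|$ and $|\AP|$. In the \emph{LTL version} of the logic, $\psi_1$ and $\psi_2$ are LTL formulas whose atoms are formulas of the logic, and negations inside them count towards the even number. After pushing negations to the atoms, both languages are upward closed in all arguments. They have deterministic parity automata of doubly exponential size. Hence the LTL version translates into the automata version at a doubly exponential cost.

\subsection{Known results}
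We use the following facts. In all games, a player who cannot move loses.
\begin{description}
\item[(K1)] Non-stochastic games with Borel objectives are determined~\cite{Mar75}. Parity games with finitely many priorities are positionally determined on arbitrary graphs, and have \emph{signatures}~\cite{EJ91,Wal02}. That is, the even player has a positional winning strategy and a map $\sig$ from her winning region to tuples of ordinals, indexed by the odd priorities, with the following property. If an edge $x\to y$ from this region respects the strategy and $x$ has priority $p$, then $\sig(x)\geq_p\sig(y)$, strictly if $p$ is odd. Here $\geq_p$ compares lexicographically the components of index at least $p$, highest first. Every infinite sequence obeying these inequalities satisfies the parity condition.

\item[(K2)] A fixpoint formula built from arbitrary monotone operators on subsets of a set defines the winning region of Verifier in its evaluation parity game~\cite{CKP11,BKMP19}. At a point $h$ and an operator $O$, Verifier picks sets with $h\in O(M_1,\dots,M_k)$. Refuter then picks an argument $i$ and a point of $M_i$.

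\item[(K3)] In finite stochastic parity games both players have pure memoryless optimal strategies, which are also optimal against randomised strategies. The vertices of value $0$ and of value $1$ can be computed in time $N^{O(d)}$ for $N$ vertices and $d$ priorities~\cite{CJH03,CJH04}. In a finite MDP, the vertices visited infinitely often almost surely form an end component~\cite{BK08}.

\item[(K4)] A nondeterministic B\"uchi automaton with $N$ states has an equivalent deterministic parity automaton (DPW) with $2^{O(N\log N)}$ states and $O(N)$ priorities~\cite{Pit07}. A conjunction or disjunction of two parity conditions with $d$ priorities is recognised by a DPW with $2^{O(d\log d)}$ states and $O(d^2)$ priorities~\cite[Section~3]{DG26}.

\item[(K5)] Let $B$ be a negligible Borel set of branches of a game tree and let $\varepsilon>0$. Then some set of nodes meets every branch of $B$ and is reached with probability at most $\varepsilon$ under every profile. This is a case of the theorem of Maitra, Purves and Sudderth~\cite{MPS92} that the optimal probability of a Borel set is the infimum of the optimal probabilities of its open supersets.
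\end{description}

\section{Certificates for Winning and Spoiling}\label{sec:threads}

Fix a coalition $C$, an automaton $\A$ and a node $h$. A \emph{thread} from $h$ is a subtree $D$ rooted at $h$, with a letter $t(g)$ at each of its nodes. By~\eqref{eq:run} every node of $D$ has a state, so the parity conditions $X$ and $Y$ make sense for infinite paths in $D$. Both depend only on the tail of a path.

A thread is \emph{winning} if the following hold.
\begin{description}
\item[(W0)] Every Max node of $D$ has a child in $D$. Every other node of $D$ has all its children in $D$.
\item[(W1)] Every infinite path in $D$ satisfies $X$.
\item[(W2)] The infinite paths in $D$ that violate $Y$ form a negligible set.
\end{description}

To defeat Max, it suffices to produce one path violating $X$, or to violate $Y$ with positive probability. Which of the two is possible depends on how Max plays. A certificate therefore marks the edges at which progress is made towards the first goal. Suppose that some edges of $D$ are \emph{marked} and some are \emph{guided}, where an edge may be both. For $g\in D$, let $\Sp_g$ be the set of paths from $g$ that either stay in $D$ up to and including a marked edge, or stay in $D$ forever and violate $X\cap Y$. The thread is \emph{spoiling} if the following hold.
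\begin{description}
\item[(S0)] Every node of $D$ has an outgoing guided edge. Every Max node of $D$ has all its children in $D$, and the edges to them are guided.
\item[(S1)] Every path in $D$ with infinitely many marked edges violates $X$. Every infinite path of guided unmarked edges, from any node, violates $X\cap Y$.
\item[(S2)] For every $g\in D$ and every strategy $\alpha$ of Max, some $\beta$ has $\Prob_g^{\alpha,\beta}(\Sp_g)>0$.
\end{description}
Guided edges are not needed to defeat Max. They will be used in Section~\ref{sec:construct}.

In the next two lemmas, every node below $h$ has a fixed letter, and threads use these letters. We compare sure-almost-sure winning with a \emph{restart game}. In a round from a node $g$, Max proposes a strategy that wins $X\cap Y$ almost surely from $g$. Min answers with a proper descendant of $g$ on an outcome of that strategy, and the next round starts there. Max wins an infinite play if the branch through the chosen nodes satisfies $X$. This is a parity game, in which the priority of a round is the largest $\Omega_1$-priority on its segment.

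\begin{lemma}\label{lem:restart}
Max wins $(X,Y)$ from $h$ if and only if he wins the restart game from $h$.
\end{lemma}
\begin{proof}
If $\alpha$ wins $(X,Y)$, then Max wins the restart game by proposing $\alpha$ in every round.

Conversely, take a winning strategy in the restart game, and suppose that it proposes $\alpha$ at $g$. Apply (K5) to the tree of outcomes of $\alpha$ from $g$. We get a set $J$ of nodes that meets every outcome violating $X\cap Y$ and is reached with probability at most $1/2$, whatever Min does. In particular $g\notin J$. In $T$, Max follows $\alpha$ until $J$ is reached. He then treats the current node as Min's answer and starts the next round.

An outcome with finitely many rounds satisfies $X\cap Y$, because its last round avoids $J$. An outcome with infinitely many rounds satisfies $X$, because Max wins the restart game. Each round ends with conditional probability at most $1/2$, so the outcomes of the second kind have probability~$0$.
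\end{proof}

\begin{lemma}\label{lem:threads}
Max wins $(X,Y)$ from $h$ if and only if there is a winning thread from $h$. He does not win if and only if there is a spoiling thread from $h$.
\end{lemma}
\begin{proof}
The outcomes of a winning strategy form a winning thread. Conversely, any strategy that stays in a winning thread is winning.

Suppose that $D$ is a spoiling thread and that $\alpha$ wins $(X,Y)$. From every node $g\in D$ on an outcome of $\alpha$, this strategy wins $X\cap Y$ almost surely. By (S2), some outcome from $g$ therefore stays in $D$ up to and including a marked edge. Repeating this gives an outcome in $D$ with infinitely many marked edges. It violates $X$ by (S1), a contradiction.

Now suppose that Max does not win. By Lemma~\ref{lem:restart} and (K1), Min has a positional winning strategy in the restart game from $h$. For $y$ in his winning region, let $R(y)$ be the set of his answers to all possible proposals at $y$. Call a node $g$ \emph{$y$-live} if Max has no strategy from $g$ that wins $X\cap Y$ almost surely and whose outcomes all avoid $R(y)$ after $g$. The node $y$ is $y$-live, since every proposal at $y$ has an answer in $R(y)$.

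We build $D$ top-down and give each of its nodes a \emph{base}. The base of $h$ is $h$. Let $g\in D$ have base $y$ and let $g'$ be a child of $g$.
\begin{itemize}
\item If $g'\in R(y)$, add $g'$ with base $g'$ and mark the edge.
\item Otherwise, if $g'$ is $y$-live, add $g'$ with base $y$.
\item Otherwise leave $g'$ out.
\end{itemize}
Every node of $D$ is live for its base. On a path with infinitely many marked edges, the successive bases form a play that respects Min's strategy. This proves the first half of (S1).

For (S2), let $g$ have base $y$, and suppose that $\alpha$ makes $\Sp_g$ null for all $\beta$. Every finite path respecting $\alpha$ has positive probability for some $\beta$. So no outcome from $g$ reaches a marked edge while in $D$. Thus an outcome that leaves $D$ has not met $R(y)$ after $g$, and its first node outside $D$ is not $y$-live. Let Max switch at that node to a strategy witnessing this. The resulting strategy avoids $R(y)$ and wins $X\cap Y$ almost surely. This contradicts the fact that $g$ is $y$-live.

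It remains to choose the guided edges. For $g\in D$, consider the non-stochastic game from $g$ in which an opponent moves at all nodes not owned by Max and aims for $\Sp_g$. By (S2) Max does not win this game, so the opponent has a winning strategy $\gamma_g$ by (K1). Proceed top-down, with $\gamma_h$ in use at $h$. An edge is guided if it respects the strategy in use at its source. That strategy stays in use along guided unmarked edges. At any other child $g'\in D$, we start using $\gamma_{g'}$. The outcomes of $\gamma_g$ stay in $D$ up to and including their first marked edge, so guided edges lie in $D$ and (S0) holds. An infinite guided unmarked path is a tail of an outcome without marks of some $\gamma_g$. Hence it violates $X\cap Y$.
\end{proof}

\section{Characterisation of the Models}\label{sec:annot}

Fix a closed formula $\varphi$ in which no variable is bound twice. The set $S$ of \emph{goals} consists of its subformulas and their negations, with double negations cancelled.

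\subsection{The evaluation game}
Verifier and Refuter play on pairs $(h,s)$ of a node and a goal.
\begin{itemize}
\item At a literal, Verifier wins if it is true at $h$ and loses otherwise.
\item At a conjunction, Refuter picks a conjunct. At a negated conjunction, Verifier picks a negated conjunct.
\item From $\mu\xi.\psi$ and from $\xi$ the play moves to $\psi$. From their negations it moves to $\neg\psi$.
\item At $\nx{\geq r}\psi$ and a chance node, Verifier selects a set of children of probability at least $r$. Refuter picks a selected child $h'$ and the play moves to $(h',\psi)$. At the negation, the probability must exceed $1-r$ and the play moves to $(h',\neg\psi)$. At other nodes Verifier loses the first goal and wins the second. We call both \emph{threshold goals}.
\item At $\co{C}\A(\varphi_1,\dots,\varphi_k)$, Verifier picks a winning thread from $h$, including its letters. At the negation she picks a spoiling thread. Refuter picks a node $g$ of the thread and a \emph{claim} $s'$ of its letter, and the play moves to $(g,s')$. We call both \emph{game goals}. The claims of a letter $t$ are
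\begin{align*}
&\{\varphi_i\mid i\in t\}\cup\{\neg\varphi_i\mid i\notin t,\ \varphi_i\text{ closed}\} &&\text{in a winning thread,}\\
&\{\neg\varphi_i\mid i\notin t\}\cup\{\varphi_i\mid i\in t,\ \varphi_i\text{ closed}\} &&\text{in a spoiling thread.}
\end{align*}
\end{itemize}
If the syntax tree of $\mu\xi.\psi$ has height $j\geq1$, then $\xi$ has priority $2j+1$ and $\neg\xi$ has priority $2j$. All other positions, including the intermediate ones, have priority $0$.

\begin{lemma}\label{lem:eval}
The formula $\varphi$ holds at $h$ if and only if Verifier wins from $(h,\varphi)$.
\end{lemma}
\begin{proof}
The condition ``there is a winning thread whose claims lie in given sets of nodes'' defines a monotone operator, and so does its analogue for spoiling threads. By (K2), it suffices to show that these operators express a game formula and its negation, under every valuation of the variables. Let $t^*(g)$ be the true letter of $g$. If the formula holds, or fails, then Lemma~\ref{lem:threads} gives a winning, or spoiling, thread with letters $t^*$. Its claims are true.

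Conversely, take a winning thread with true claims, and extend its letters $t$ by $t^*$ outside the thread. Then $t(g)\subseteq t^*(g)$, with agreement on the closed arguments. Max wins for the letters $t$ by Lemma~\ref{lem:threads}, and hence for $t^*$ by upward closure. For a spoiling thread we have $t(g)\supseteq t^*(g)$, again with agreement on the closed arguments. Max does not win for $t$, and hence not for $t^*$.
\end{proof}

\subsection{Merging the threads}
A strategy of Verifier may send unboundedly many threads through a node. We show that one thread per automaton state suffices. Let $Q$ be the disjoint union, over the game goals, of the state sets of their automata. Each $q\in Q$ thus has a coalition $C(q)$ and is either \emph{winning} or \emph{spoiling}.

An \emph{annotation} of $T$ declares some pairs in $T\times(S\cup Q)$ \emph{active}. It gives each active pair $(h,q)$ with $q\in Q$ a letter $t(h,q)$. It also specifies a graph on the active pairs, with the following edges.
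\begin{itemize}
\item At an active goal other than a game goal, it fixes a legal choice of Verifier, if she has to choose. There are edges to all pairs that can follow in the evaluation game. No pair at which Verifier loses immediately is active.
\item An active game goal $(h,s)$ has an edge to $(h,q_\varepsilon)$, where $q_\varepsilon$ is the initial state for $s$.
\item An active pair $(h,q)$ has an edge to $(h,s')$ for each claim $s'$ of $t(h,q)$. For some children $h'$ of $h$ it has a \emph{thread edge} to $(h',q\cdot t(h,q))$. Thread edges of spoiling states may be guided or marked. All thread edges of winning states count as guided.
\end{itemize}
Following thread edges from an active pair $(h,q)$ generates a thread that starts in state $q$. We require (W0) or (S0) of this thread, according to the kind of $q$. We also require that $\varphi$ is active at the root. All these requirements involve only a node and its children. Pairs $(h,q)$ have priority $0$. The annotation is \emph{valid} if three global conditions hold.
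\begin{description}
\item[(A1)] Every infinite path of the graph satisfies the parity condition, and every generated thread satisfies (W1) or (S1), according to its kind.
\item[(A2)] Every generated winning thread satisfies (W2).
\item[(A3)] Every generated spoiling thread satisfies (S2).
\end{description}

\begin{lemma}\label{lem:annot}
A game tree is a model of $\varphi$ if and only if it has a valid annotation.
\end{lemma}
\begin{proof}
Given a valid annotation, Verifier follows its choices, and at a game goal she plays the generated thread. She never loses in finitely many steps. Every infinite play follows a path of the graph, up to positions of priority $0$, so she wins by (A1).

Conversely, take a positional winning strategy of Verifier with signatures as in (K1). Activate all pairs $(h,s)$ in her winning region and copy her choices. At the game goals she picks countably many threads. Each is an intermediate position of the game, so it has a signature. Well-order these threads by their signatures under $\geq_0$, breaking ties by an enumeration. Activate $(g,q)$ if one of the threads contains $g$ with state $q$, and call the least such thread the \emph{holder} of $(g,q)$. Copy the letter and the outgoing thread edges of $(g,q)$, with their flags, from the holder. In addition, mark every spoiling thread edge along which the holder changes.

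The local requirements are inherited from the holders. The holder of the source of a thread edge also contains its target. So holders never increase along thread edges, and on an infinite path of thread edges the holder is eventually constant.

Give $(g,q)$ the signature of its holder. We check that every edge obeys the inequality of (K1). For thread edges this was just shown. For an edge to a claim, it holds because Refuter can pick that claim from the holder. For the edge from a game goal $(h,s)$ to $(h,q_\varepsilon)$, it holds because the holder is at most the thread picked at $(h,s)$. The other edges follow Verifier's strategy. Hence all infinite paths satisfy the parity condition.

Every infinite path of thread edges has a tail in one original thread, with the same states and flags. This gives (W1) and (S1). It also gives (W2), since a countable union of negligible sets is negligible. For (S2), consider a path in the event $\Sp_g$ of the holder of $(g,q)$. The generated thread copies the holder along this path until the holder changes, and an edge where it changes is marked. So the path is also in the event $\Sp_g$ of the generated thread, and (S2) is inherited.
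\end{proof}

\section{Algorithm}\label{sec:alg}

We now decide whether some tree has a valid annotation. For the application to synthesis we treat a second class of trees at the same time. A tree is \emph{$b$-plain} if every node has at most $b$ children and siblings have distinct labels. In the \emph{plain case}, $b$ is given in unary and we look for a $b$-plain model. In the \emph{general case} we look for any model, and we set $b=|Q|+2|S|+2$. Let $n$ be the size of the input.

\subsection{A finite game}
The \emph{tile} of a node of an annotated tree records its owner and label, its active goals and states, the letters of these states, and the graph edges within the node. It also records the graph edges that enter the node from its parent, with their flags. There are $2^{\poly(n)}$ tiles. We keep only those that meet the requirements concerning a single node, and in which every cycle has an even largest priority.

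What remains of (A1) is a property of the sequence of tiles on each branch. A violation is a path of the graph along the branch, of one of the kinds excluded by (A1), (W1) and (S1). A nondeterministic B\"uchi automaton with $\poly(n)$ states can guess such a path and its largest recurring priorities. By (K4), there is a DPW $\D_1$ with $2^{\poly(n)}$ states and $\poly(n)$ priorities such that (A1) holds if and only if $\D_1$ accepts all branches. In the same way, a DPW $\D_2$ rejects exactly the branches that carry an infinite path of winning thread edges violating $Y$. Condition (A2) holds if and only if these branches form a negligible set.

A \emph{type} is a tile together with the states of $\D_1$ and $\D_2$ after reading it. Let $U$ be the set of types, and let $\Pi_1,\Pi_2:U\to\{0,\dots,\ell\}$ be the priorities of the two automata. Let $\Phi$ be the set of type sequences that satisfy both parity conditions. A type is \emph{initial} if $\varphi$ is active, no edges enter it, and its automaton states are reached by reading its tile from the initial states.

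Let $\Succ(u)$ contain the types that can be a child of $u$. This means that the entering edges start from active pairs of $u$ and have the prescribed form, and that the automaton states are updated correctly. It also means that a guided edge is present whenever (W0) or (S0) requires one to every child. At a chance type $u$, each active threshold goal imposes a \emph{constraint} on distributions over $\Succ(u)$. It is a strict or non-strict lower bound on the total probability of the types selected by that goal.

A \emph{move} at $u$ is a nonempty set $m\subseteq\Succ(u)$ with $|m|\leq b$ such that
\begin{itemize}
\item every active state of $u$ has a guided edge into some type of $m$;
\item if $u$ is a chance type, some distribution with support exactly $m$ satisfies the constraints (we fix a rational one, $e_{u,m}$);
\item in the plain case, the types in $m$ have distinct labels.
\end{itemize}
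An \emph{option} at an agent's type is a move. An option at a chance type is a pair $(m,d)$, where $m$ is a move and $d$ is a vertex of the following polytope. It consists of the distributions with support included in $m$ that satisfy the \emph{non-strict} versions of the constraints. Thus $d$ may ignore some required children and may violate strict constraints, but it is a limit of correct distributions.

The finite game $\HH$ is played on types. At $u$, a new player called \emph{Builder} picks an option. The next type is then chosen in $m$ by the owner of $u$, or is drawn from $d$.

\begin{lemma}\label{lem:small}
Let $g$ be a node of a validly annotated tree, which is $b$-plain in the plain case. Let $M$ be the set of types of its children. If $g$ belongs to an agent, every type of $M$ lies in a move included in $M$. If $g$ is a chance node, the distribution $d_g$ it induces on $M$ is a convex combination of distributions $d$ from options $(m,d)$ with $m\subseteq M$.
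\end{lemma}
\begin{proof}
In the plain case $M$ is itself a move, and both statements follow. In the general case, choose $M_0\subseteq M$ with $|M_0|\leq|Q|$ that receives a guided edge from every active state. At an agent's node, $M_0\cup\{u'\}$ is a move for every $u'\in M$.

At a chance node there are at most $|S|$ constraints. By Carath\'eodory's theorem, some distribution $e$ on $M$ agrees with $d_g$ on $M_0$, gives the same value as $d_g$ to each constrained sum, and has at most $|S|+1$ further types in its support. The distribution $d_g$ lies in the polytope of the non-strict constraints over $M$. Each vertex $d$ of this polytope has a support of size at most $|S|+1$. Then $m=\Supp(d)\cup\Supp(e)$ has size at most $b$, and $(d+e)/2$ shows that it is a move. Finally, $d$ is also a vertex of the polytope over $m$.
\end{proof}

\subsection{The fixpoint}
The \emph{duties} of a type are its active spoiling states, together with a trivial duty $\bot$. For a duty $q$ of $u$, let $\Sp^q$ be the event $\Sp$ of the thread generated from $q$. Whether a path belongs to it depends only on its sequence of types, so $\Sp^q$ is an objective in $\HH$. We let $\Sp^\bot$ contain all sequences and set $C(\bot)=\emptyset$.

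The model will be built in phases, each of which serves a single duty. A tuple $N=(N_0,\dots,N_\ell)$ of subsets of $U$ specifies where the next phase may start. After a history $u_0\cdots u_j$, an option with move $m$ is \emph{$N$-safe} if
\[
m\subseteq N_p,\qquad\text{where } p=\max\{\Pi_1(u_0),\dots,\Pi_1(u_j)\}.
\]
This concerns all of $m$, including the types to which $d$ gives probability $0$.

The \emph{test} for $(u,q,N)$ has three steps.
\begin{enumerate}
\item Start $\HH$ at $u$. Take its product with the largest $\Pi_1$-priority seen so far, and with DPWs for $\Phi$ and for $\Phi\cap\Sp^q$. Options that are not $N$-safe, and types without options, lead to a sink that is losing for both objectives.
\item Compute the region $W$ where Builder wins $\Phi$ almost surely against all agents. Fail if the initial vertex is not in $W$. Otherwise restrict the game to $W$, which removes only choices of Builder.
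\item Let the \emph{team} consist of Builder and the agents outside $C(q)$. Succeed if, in the restricted game, the team has positive value for $\Phi\cap\Sp^q$ against $C(q)$.
\end{enumerate}
Let $F(N)$ be the set of types $u$ for which the test succeeds with every duty of $u$. Enlarging $N$ only gives Builder more choices, so $F$ is monotone. The algorithm computes
\[
U^*=\eta_\ell N_\ell.\ \cdots\ \eta_0 N_0.\ F(N_0,\dots,N_\ell),
\]
where $\eta_p$ is $\nu$ for even $p$ and $\mu$ for odd $p$. It accepts if $U^*$ contains an initial type.

By (K2), $U^*$ is Verifier's winning region in the following \emph{fixpoint game}. At $u$ she picks $N$ with $u\in F(N)$. Refuter picks $p$ and a type in $N_p$, and the round has priority $p$.

\begin{lemma}\label{lem:complete}
If $\varphi$ has a model, which is $b$-plain in the plain case, then the algorithm accepts.
\end{lemma}
\begin{proof}
Take a valid annotation of the model $T$. For a node $h$, let $N^h_p$ contain the type of every proper descendant $g$ of $h$ such that $p$ is the largest $\Pi_1$-priority on the path from $h$ to the parent of $g$. We show below that the type of $h$ is in $F(N^h)$. Verifier then wins the fixpoint game from the type of the root. She keeps a node $h$ of the current type and plays $N^h$. She then moves to a descendant that witnesses Refuter's choice. An infinite play cuts a branch into segments, and this branch satisfies $\Pi_1$ by (A1).

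Fix $h$ and a duty $q$ of its type. Every node $g$ of the subtree at $h$ determines a vertex $[g]$ of the product game. For each agent's node $g$, fix a move $m_g$ made of types of children of $g$, and one child for each type in $m_g$.

Builder can \emph{imitate} $T$ by a randomised strategy that privately keeps a current node $g$. At an agent's node he plays $m_g$, and moves to the child fixed for the type that the agent picks. At a chance node he picks an option with the weights given by Lemma~\ref{lem:small}. Once a type is drawn, he samples a child of that type with its conditional probability in $T$. All these options are $N^h$-safe.

If the agents use pure memoryless strategies in the product, the current node evolves as in $T$ under some profile. Then $\Phi$ holds almost surely, by (A1) and (A2). Since imitation can start at any node, (K3) gives $[g]\in W$ for all $g$. Hence every option at $[g]$ whose move is made of types of children of $g$ is available in the restricted game.

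For $q=\bot$ the test now succeeds. Otherwise suppose that the value is $0$, and let $\gamma$ be a pure memoryless optimal strategy of $C(q)$. Its answers to the moves $m_g$ define a strategy $\alpha$ of $C(q)$ in $T$. By (A3), some $\beta$ has $\Prob_h^{\alpha,\beta}(\Sp^q)>0$. Let the team imitate $T$, with one change at the nodes $g$ of agents outside $C(q)$. There Builder uses Lemma~\ref{lem:small} to offer a move containing the type of $\beta(g)$. The agent picks this type, and the current node becomes $\beta(g)$. Against $\gamma$, the current node evolves as under $(\alpha,\beta)$. So $\Phi\cap\Sp^q$ has positive probability, a contradiction.
\end{proof}

\subsection{Construction of a model}\label{sec:construct}

We first extract from a successful test a strategy for one phase.

\begin{lemma}\label{lem:plan}
If the test for $(u,q,N)$ succeeds, one can compute a rational $c>0$ and a pure finite-memory strategy of Builder from $u$, called a \emph{plan}, with the following properties.
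\begin{description}
\item[(P1)] It uses only $N$-safe options.
\item[(P2)] It satisfies $\Phi$ almost surely, whatever the agents do.
\item[(P3)] Against every strategy of $C(q)$, the other agents can give $\Sp^q$ probability at least $c$.
\end{description}
\end{lemma}
\begin{proof}
In the restricted game, let $f$ be a pure memoryless optimal strategy of the team. Let $P$ be the set of vertices of positive value, and let $c$ be the value of the initial vertex. The plan follows $f$ as long as the play stays in $P$ and the agents of the team follow $f$. Afterwards it follows a memoryless almost-sure strategy for $\Phi$. It never leaves $W$, so (P1) holds.

Consider the MDP obtained by fixing $f$. No end component inside $P$ has an odd largest priority for $\Phi\cap\Sp^q$. Otherwise $C(q)$ could stay in it and visit all its vertices infinitely often almost surely, so their value would be $0$. Hence almost all plays that follow $f$ inside $P$ forever satisfy $\Phi$. This gives (P2).

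For (P3), let the agents of the team follow $f$. Any strategy of $C(q)$ can be modified to play optimally once $P$ is left, which makes success null on the plays that leave $P$. Since $f$ is optimal, the plays that stay in $P$ and satisfy $\Sp^q$ must have probability at least $c$. On these plays the plan agrees with $f$.
\end{proof}

A phase is abandoned with small probability, as in Lemma~\ref{lem:restart}. This will give (A1) and (A2). The difficulty is (A3), which concerns every duty at every node, whereas a phase serves one duty at one node. We let each unserved duty travel along its guided edges. If it never meets a marked edge, its path is itself spoiling by (S1). We arrange that such a path either has positive probability or meets infinitely many phases. In the second case a queue ensures that the duty is eventually served.

\begin{lemma}\label{lem:sound}
If the algorithm accepts, then $\varphi$ has a computable model with rational probabilities and at most $b$ children per node. In the plain case the model is $b$-plain.
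\end{lemma}
\begin{proof}
Fix a positional winning strategy $u\mapsto N^u$ of Verifier on $U^*$ in the fixpoint game. All sets $N^u_p$ are included in $U^*$. Fix a plan for $(u,q,N^u)$, for every $u\in U^*$ and every duty $q$ of $u$. Let $c\leq1$ be the least of their constants, and let $\varepsilon=c/4$.

For each type, move and active spoiling state, we designate some guided edges as \emph{leads}. If the type is owned by the coalition of the state, all its edges are leads. Otherwise we designate exactly one guided edge.

\smallskip\noindent\emph{The stopping rule.}
Call an outcome of a plan \emph{bad} in either of two cases:
\begin{itemize}
\item it violates $\Phi$;
\item it carries an infinite path of leads, starting at any time, and it uses infinitely many options $(m,d)$ in which $d$ is not a Dirac distribution.
\end{itemize}
There are finitely many options. So at each non-Dirac option, a given path of leads continues with probability bounded away from $1$. There are countably many starting times and states. Together with (P2), this shows that bad outcomes have probability $0$ whatever the agents do.

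The outcomes that are not bad form an $\omega$-regular set. The reachable product of the plan with a DPW for this set is a finite MDP, in which no end component has an odd largest priority. For odd $p$, the expected number of visits to $p$ before a larger priority is therefore bounded uniformly over all strategies. So we can compute $k$ such that, from every vertex, $k$ such visits have probability at most $1/2$ (compare~\cite[Section~4]{DG26}). The rule \emph{fires} as soon as, for some $i\geq0$ and odd $p$, priority $p$ has occurred $(i+i_0)k$ times since step $i$ with no larger priority. It fires on every bad outcome. Each pair $(i,p)$ contributes probability at most $2^{-i-i_0}$. We choose $i_0$ so that the rule fires with probability at most $\varepsilon$.

\smallskip\noindent\emph{The tree.}
Every node has a type and a \emph{queue}, which lists its active spoiling states. The root has an initial type in $U^*$ and starts a phase. A node of type $u$ that starts a phase \emph{serves} the first state $q$ of its queue and moves it to the end. If the queue is empty, it serves $q=\bot$. The phase follows the plan for $(u,q,N^u)$.

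Consider a node of type $u'$, reached $j$ steps after the start of its phase. Let $m$ be the move in the option chosen by the plan. The node gets one child for each type in $m$. If it is a chance node and the option is $(m,d)$, its distribution is
\[
(1-\varepsilon_j)\,d+\varepsilon_j\,e_{u',m},\qquad\text{where }\varepsilon_j=\varepsilon\,2^{-j-1}.
\]
This distribution has support $m$ and satisfies all constraints, including the strict ones. A child starts a new phase if $d$ gives it probability $0$, or if the stopping rule fires on reaching it. Its type is in $U^*$ by (P1).

The queue of a child is obtained from that of its parent. Replace each state by its successor if it has a lead into the child, and drop it otherwise. Keep only the first occurrence of each state. Then append the remaining active spoiling states of the child.

This defines a computable annotated tree of the required shape. By Lemma~\ref{lem:annot} it remains to prove that the annotation is valid. View each chance step as first tossing an independent coin to choose between $d$ and $e_{u',m}$. All coins of a phase choose $d$ with probability at least $1-\varepsilon$. In that case the phase evolves as its plan does in $\HH$, until the rule fires. Hence, for any strategies of the agents and any event $E$ of probability $x$ under the plan, we have from the start of the phase
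\begin{equation}\label{eq:phase}
\Prob(\text{the phase never ends and $E$ holds})\ \geq\ (1-\varepsilon)(x-\varepsilon).
\end{equation}

\smallskip\noindent\emph{Conditions (A1) and (A2).}
A branch with finitely many phases ends in an outcome of a plan on which the rule does not fire. So it satisfies $\Phi$. On a branch with infinitely many phases, (P1) shows that the starting types and the largest $\Pi_1$-priorities of the phases form a play of the fixpoint game. This play respects Verifier's strategy, so the branch satisfies $\Pi_1$. This proves (A1). By~\eqref{eq:phase}, each phase lasts forever with conditional probability at least $9/16$. So the branches with infinitely many phases form a negligible set, which proves (A2).

\smallskip\noindent\emph{Condition (A3).}
Fix an active spoiling pair $(g,q)$ and a strategy $\alpha$ of $C(q)$. From $(g,q)$, follow $\alpha$ at the nodes of $C(q)$ and the unique lead elsewhere. This gives an infinite path of leads along a branch $\pi$. Let $\beta$ follow $\pi$. Every finite part of $\pi$ from $g$ has positive probability under $(\alpha,\beta)$. So if the path of leads contains a marked edge, we are done. Otherwise it violates $X\cap Y$, by (S1), which is part of (A1). Thus $\pi\in\Sp_g$. There are two cases.

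Suppose that $\pi$ has finitely many phases. Its last phase is not bad and carries an infinite path of leads. So from some point on all its chance options are Dirac. They are concentrated on the next node of $\pi$, because no new phase starts. Since $\prod_j(1-\varepsilon_j)>0$, the single branch $\pi$ has positive probability.

Suppose that $\pi$ has infinitely many phases. Consider the rank in the queue of the current state of the path of leads. Until this state is served, its rank never increases, and it decreases whenever a phase starts. Hence some node $g'$ of $\pi$ starts a phase that serves the current state $q'$. Change $\beta$ from $g'$ on to the response to $\alpha$ given by (P3). By~\eqref{eq:phase}, the event $\Sp^{q'}$ has probability at least $(1-\varepsilon)(c-\varepsilon)>0$ from $g'$. The pair $(g',q')$ is reached from $(g,q)$ by thread edges with positive probability. So $\Sp_g$ has positive probability.
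\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
Satisfiability of the logic over countable turn-based stochastic games is EXPTIME-complete. For the LTL version it is in 3EXPTIME. Every satisfiable formula has a computable model with bounded branching and rational probabilities. The upper bounds and the computability statement also hold for satisfiability over $b$-plain trees, with $b$ given in unary.
\end{theorem}
\begin{proof}
The algorithm is correct by Lemmas~\ref{lem:complete} and~\ref{lem:sound}. There are $2^{\poly(n)}$ types and $b\leq\poly(n)$. So there are $2^{\poly(n)}$ moves and options, and they can be listed by linear programming.

The objective $\Sp^q$ is recognised by a deterministic automaton with $\poly(n)$ states that follows the thread. Its acceptance is a disjunction of two parity conditions. By three applications of (K4), $\Phi$ and $\Phi\cap\Sp^q$ have DPWs with $2^{\poly(n)}$ states and $\poly(n)$ priorities. Each test therefore takes time $2^{\poly(n)}$ by (K3). Fixpoint iteration evaluates $F$ at most $(|U|+1)^{\ell+1}=2^{\poly(n)}$ times. The translation from LTL adds two exponentials.

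For the lower bound, $\co{\emptyset}(\psi,\true)$ says that all paths satisfy $\psi$. So the logic contains CTL, with automata of constant size, and satisfiability of CTL is EXPTIME-hard~\cite{EH85}.
\end{proof}

\section{Special Cases}

\subsection{Controller synthesis}
An \emph{arena} is a finite labelled graph with vertex set $V$ and an initial vertex, in which every vertex has a successor. Each vertex is owned by an agent, by chance, or by a \emph{controller}. A chance vertex $v$ carries a rational distribution $\delta(v)$ whose support is its set of successors. A controller strategy $\sigma$ maps each history ending in a controller vertex to a distribution on the successors. It is \emph{pure} if these distributions are Dirac. The histories that $\sigma$ allows form a game tree $T_\sigma$, in which controller vertices become chance nodes. The \emph{synthesis problem} asks whether $T_\sigma$ is a model of a given formula for some $\sigma$.

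\begin{theorem}\label{thm:synth}
For pure and for randomised controllers with unrestricted memory, the synthesis problem is EXPTIME-complete. For the LTL version it is 3EXPTIME-complete. If a solution exists, then a computable one exists.
\end{theorem}
\begin{proof}
Add a proposition $a_v$ for each vertex $v$. Let $\chi$ say that the root carries the proposition of the initial vertex, and that every node carries exactly one $a_v$, with the label of $v$ and the owner it has in $T_\sigma$. Let $\chi$ also require the following at every node carrying $a_v$.
\begin{itemize}
\item Every child carries $a_w$ for some successor $w$ of $v$.
\item If $v$ belongs to an agent, every successor occurs in some child.
\item If $v$ is a chance vertex, $\nx{\geq\delta(v)(w)}a_w$ holds for each successor $w$.
\item If $v$ is a controller vertex and we want a pure controller, $\nx{\geq1}a_w$ holds for some $w$.
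\end{itemize}
The formula $\chi$ has polynomial size, and its $|V|$-plain models are exactly the trees $T_\sigma$. Apply Theorem~\ref{thm:main} to $\varphi\wedge\chi$.

The lower bounds come from module checking. There an environment may disable some, but not all, of its moves after each history, and one asks whether all resulting trees satisfy a formula. On turn-based systems this is EXPTIME-hard for CTL~\cite{KVW01} and 3EXPTIME-hard for ATL$^*$~\cite[Theorem~5]{BM17}. Make the environment's choices binary using auxiliary vertices. Before each such choice, let the controller pick one of the three nonempty sets of enabled moves. Read $\co{C}\psi$ as $\co{C}(\psi,\true)$, and let path conditions skip auxiliary vertices. Module checking fails if and only if some pure controller satisfies the negated formula. Purity is expressible as above, so the bounds also hold for randomised controllers.
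\end{proof}

\subsection{Markov chains}
Let $\Ag=\emptyset$. The PCTL operator $\mathsf{P}_{=1}\psi$ is $\co{\emptyset}(\true,\psi)$, and $\mathsf{P}_{>0}\psi$ is $\neg\mathsf{P}_{=1}\neg\psi$. Until and its dual have automata of constant size that are upward closed in both arguments. Every threshold on the next operator is expressible by $\nx{\geq r}$ and negation. The operator $\nx{\geq1}$ and fixpoints already express CTL. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:mc}
Consider PCTL with least and greatest fixpoints, with arbitrary rational thresholds on next, and with thresholds $0$ and $1$ on until. Its satisfiability problem over countable Markov chains is EXPTIME-complete. With LTL path formulas under the qualitative quantifiers and under the path quantifiers of CTL$^*$, the problem is in 3EXPTIME.
\end{corollary}
For the latter logic without fixpoints and one-step thresholds, the bound in~\cite{FG18} is 3NEXPTIME~$\cap$~co-3NEXPTIME. The restriction on until cannot be dropped~\cite{CK25}.

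\subsection{Boolean combinations of qualitative objectives}
Consider an arena with one agent, and let both the controller and the agent use randomised strategies. For a parity objective $B$ on the arena, a pair of strategies satisfies $\mathsf{A}(B)$ if all its outcomes are in $B$, and $\mathsf{E}(B)$ if some outcome is. It satisfies $\mathsf{AS}(B)$ if $B$ has probability $1$, and $\mathsf{NZ}(B)$ if $B$ has positive probability. Boolean combinations of these atoms form the logic of~\cite{BGR20}. The resulting games are not determined~\cite{GLM26}. Reachability and safety objectives become parity objectives once the visited targets are recorded, so the next theorem also covers the queries of~\cite{GLM26}.

\begin{theorem}\label{thm:bool}
Given an arena with one agent and a Boolean combination $\Theta$ of such atoms, one can decide in 2EXPTIME whether some randomised controller satisfies $\Theta$ against all randomised strategies of the agent.
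\end{theorem}
\begin{proof}
Write $\neg\Theta$ as a disjunction of formulas
\[
\mathsf{A}(X)\wedge\mathsf{AS}(Y)\wedge\bigwedge_i\mathsf{E}(B_i)\wedge\bigwedge_j\mathsf{NZ}(B'_j),
\]
where $X$ and $Y$ are intersections of parity objectives. For one such disjunct, let $w=\co{\Ag}(X,Y)$ and
\[
\theta=w\wedge\bigwedge_i\neg\co{\emptyset}\big(\neg(X\wedge B_i\wedge\mathsf{G}w),\true\big)\wedge\bigwedge_j\neg\co{\emptyset}\big(\true,\neg(X\wedge Y\wedge B'_j\wedge\mathsf{G}w)\big).
\]
We claim that the agent can satisfy the disjunct against $\sigma$ if and only if $T_\sigma$ is a model of $\theta$. The conjunction of all formulas $\neg\theta$ has exponential size by (K4), so Theorem~\ref{thm:synth} then concludes.

Suppose that $\tau$ satisfies the disjunct. It is a mixture of pure strategies that use only edges allowed by $\tau$. From every node that $\tau$ can reach, almost all of these pure strategies win $(X,Y)$, so $w$ holds there. An outcome in $B_i$ witnesses the $i$-th conjunct of $\theta$. The event in the $j$-th conjunct has positive probability under $\tau$, and hence under some pure strategy.

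Conversely, assume $\theta$. One strategy $f$ wins $(X,Y)$ from all nodes satisfying $w$. To define it top-down, keep the current winning strategy along its outcomes, and start a new one at any other such node. Note that all children of a chance node satisfying $w$ satisfy $w$. For each $\mathsf{E}$ or $\mathsf{NZ}$ atom, we build a strategy satisfying that atom together with $\mathsf{A}(X)\wedge\mathsf{AS}(Y)$.

For $\mathsf{E}(B_i)$, take a branch $\pi\in X\cap B_i$ on which $w$ always holds. On $\pi$, toss a fair coin between continuing along $\pi$ and the choice of $f$. Off $\pi$, play $f$. Every other outcome eventually follows $f$ from a node satisfying $w$. The branch $\pi$ has positive probability only if one of its tails has positive probability under $f$, and then $\pi\in Y$.

For $\mathsf{NZ}(B'_j)$, take a pure strategy $\alpha$ that gives $X\wedge Y\wedge B'_j\wedge\mathsf{G}w$ positive probability. By inner regularity, this event contains a closed set $K$ of outcomes of $\alpha$ with positive probability. Follow $\alpha$ while the current node lies on a branch of $K$, and follow $f$ afterwards. The switch happens at a child of a chance node satisfying $w$, so $f$ wins from there.

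Finally, mix $f$ and these finitely many strategies uniformly, and take the equivalent behavioural strategy. Its measure is the average of their measures. Since there are finitely many of them, its set of outcomes is the union of theirs. It therefore satisfies the disjunct.
\end{proof}

\end{document}
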